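# Optimal Time-Invariant Gradient Methods for a Given Noise Spectrum, and the Exact Linear Rate under a Fixed Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The order in which a stochastic gradient algorithm visits its data shapes the power spectral density of its gradient noise. We ask which algorithm is best for a given spectrum. Each loss is $L$-smooth and $\mu$-strongly convex, the spectrum has no atom at frequency zero, and the noise is not approximated.

For linear time-invariant methods with arbitrary finite memory, we characterize the smallest stationary error at a prescribed speed, in the worst case over all data streams with that spectrum. The answer is a water-filling formula. It is exact among non-amplifying methods at a given effective stepsize. For $L/\mu\ge3$ and transient times of at least $2L/\mu$, it holds for all time-invariant methods, up to universal factors in the error and the transient time. At such a transient time, the stationary error can be made arbitrarily small if and only if the spectrum is singular. This is the case for shuffle-once and not for random reshuffling.

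For a fixed cyclic order of $n$ functions, we also determine the exact dimension-free linear rate over all deterministic first-order methods, for every $n$ and $L/\mu$. An explicit method attains it.

## 1 Introduction

Our starting point is the problem
$$x^\star=\operatorname*{argmin}_x\Big\{f(x)=\frac1n\sum_{i=0}^{n-1}f_i(x)\Big\},$$
where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu>1$ and $\sigma^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$. A stochastic first-order method evaluates one gradient $\nabla f_{i_t}$ per step. The indices are usually drawn with replacement, by *random reshuffling* (RR, a new permutation in each epoch), or by *shuffle-once* (SO, one permutation used in every epoch).

With a constant stepsize, the iterates of stochastic gradient descent (SGD) settle at a positive distance from $x^\star$. Domingo-Enrich (2022) computed this stationary error for SGD, SGD with momentum (SGDM) and the stochastic Nesterov method (SNAG), under all three schemes. His idea was to view the algorithm as a filter and to integrate its squared gain against the power spectral density of the sequence $\nabla f_{i_t}(x^\star)$. For SGD, he found that SO has a smaller error than RR, and RR a smaller error than sampling with replacement.

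Three obstacles stand between that computation and a rule for choosing a method. It replaces the Hessian of each $f_i$ by the average Hessian, and his experiments show that this can fail under shuffling. It ignores the transient, although a small error is worthless if it is bought by a slow method. Finally, it compares three filters, while the spectrum suggests optimizing over all of them.

**Our approach.** We keep the true gradients and let the curvature vary arbitrarily from step to step. The worst-case stationary error then depends on a method only through the modulus of one transfer function. A classical conservation law says that attenuating frequency $\omega$ slows the method down at a price of order $1/\omega^2$. Choosing the best algorithm becomes a problem of allocating a budget among frequencies, and this problem can be solved.

**Contributions.**

- For any spectrum without an atom at zero, we find the best worst-case stationary error of linear time-invariant methods (Theorem 2). The formula is exact among non-amplifying methods, a class defined in Section 2. For $\kappa\ge3$ and transient times $\tau\ge2\kappa$, it is optimal among all time-invariant methods, up to universal factors in the error and in $\tau$.
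- For such spectra and any $\tau\ge2\kappa$, filtering can make the stationary error arbitrarily small exactly when the spectrum is singular (Corollary 1). For fixed $n$ and $\kappa$, the best errors with replacement, under RR and under SO are $\Theta(\tau^{-1})$, $\Theta(\tau^{-3})$ and $0$ (Corollary 2).
- Since the error can be removed under a fixed order, we ask how fast this can be done. Theorem 3 gives the exact optimal linear rate among all deterministic methods, linear or not, that visit the functions cyclically. For every $n\ge2$, it is strictly better per epoch than the optimal full-gradient rate.

All results measure the distance to $x^\star$, and the lower bounds allow infinite dimension. The hardest stream with a given spectrum need not come from a finite sum, so Theorem 2 gives only an upper bound for a specific sampler. The lower bound of Corollary 1 and those in display (5) concern the specific sampler, and Theorem 3 concerns actual finite sums.

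**Further related work.** Mishchenko et al. (2020), Cha et al. (2023) and Liu (2026) give bounds for plain SGD with shuffling. Even (2023) bounds SGD along arbitrary orders through partial sums of the noise at $x^\star$. Shaw and Whalley (2025) show that the stationary error of SGDM under RR is cubic in the discretization step. Corollary 2 shows that no time-invariant method improves on the cubic order.

The feedback view of algorithms follows Lessard et al. (2016). Trade-offs between speed and white noise are studied by Aybat et al. (2020), Van Scoy and Lessard (2021) and Mohammadi et al. (2022). Our Theorem 1 adapts robust $H_2$ analysis (Megretski and Treil, 1993; Paganini, 1999). The conservation law is a complementary sensitivity integral (Middleton, 1991), and its second form is a case of a formula of Richter and Sundberg (1991). We prove the versions that we need.

Linearly convergent cyclic methods go back to Blatt et al. (2007), and Mokhtari et al. (2018) gave one that beats gradient descent. Woodworth and Srebro (2016) identified the order $n\sqrt\kappa\log(1/\varepsilon)$ of the deterministic complexity for large $\kappa$. To our knowledge, the exact rate was known only for $n=1$. There it is attained by the triple momentum method (Van Scoy et al., 2018), and the lower bound is due to Drori and Taylor (2022). Our proof of Theorem 3 builds on the ideas of those two papers.

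## 2 Preliminaries

**Notation.** Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$ or $\ell^2$. Put
$$c=\frac{L+\mu}2,\qquad q=\frac{L-\mu}{L+\mu},\qquad\text{so that}\qquad c(1-q)=\mu,\quad c^2(1-q^2)=\mu L.$$
Integrals are over $\omega\in(-\pi,\pi]$, with $z=e^{i\omega}$ and $dm=d\omega/2\pi$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Streams and their spectra.** Let $S$ be a finite even measure on the circle. A *stream with spectrum $S$* is a random sequence $F_0,F_1,\ldots\in\mathcal F$, together with a fixed point $x^\star$, such that the noise $y_t=\nabla F_t(x^\star)$ satisfies
$$\mathbb E y_t=0,\qquad \mathbb E\langle y_t,y_{t+k}\rangle=\int z^k\,dS .$$
We assume no independence or mixing. Write $dS=s\,dm+dS_{\rm sing}$ for the Lebesgue decomposition. The spectrum is *singular* if $s=0$ almost everywhere.

For a finite sum with $n\ge2$, take $F_t=f_{i_t}$. As in Domingo-Enrich (2022), RR is started at a uniformly random position in its first epoch. The autocorrelations computed there give $dS=\sigma^2dm$ with replacement, and
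$$dS_{\rm RR}=\frac{2\sigma^2}{n(n-1)}\sum_{j,k=1}^n\sin^2\frac{(j-k)\omega}2\,dm,\qquad S_{\rm SO}=\frac{\sigma^2}{n-1}\sum_{j=1}^{n-1}\delta_{2\pi j/n}.$$
In particular, $s_{\rm RR}\lesssim\sigma^2n^2\omega^2$ everywhere, and $s_{\rm RR}\asymp\sigma^2n^2\omega^2$ for $|\omega|\le1/n$.

**Linear time-invariant (LTI) methods.** An LTI method has the form
$$x_t=x_0-\sum_{k=1}^th_k\nabla F_{t-k}(x_{t-k}),$$
where $H(z)=\sum_{k\ge1}h_kz^k$ is a real rational function with a pole at $1$. Thus $z$ represents a delay of one step. The *effective stepsize* and the *closed-loop transfer function* are
$$\gamma_H=\lim_{z\to1}(1-z)H(z),\qquad T=\frac{cH}{1+cH}.$$
We have $T(0)=0$, $T(1)=1$ and $T'(1)=1/(c\gamma_H)$.

Let $\|T\|_\infty\in[1,\infty]$ be the supremum of $|T|$ over the unit disc. The method is *non-amplifying* if $\|T\|_\infty=1$, or equivalently if $\operatorname{Re}H\ge-1/(2c)$ on the disc. SGD is non-amplifying for stepsizes $\gamma\le1/c$. SGDM and SNAG with momentum $\alpha$ have $\gamma_H=\gamma/(1-\alpha)$, and they are non-amplifying when $\gamma\le(1-\alpha)^2/(2c)$.

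**Stationary error and transient time.** Define
$$V(H,S)=\sup\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\|x_t-x^\star\|^2,\qquad \tau(H)=\sup\frac{\sum_{t\ge0}\|x_t-x^\star\|^2}{\|x_0-x^\star\|^2}.$$
The first supremum is over starting points and streams with spectrum $S$. The second is over $x_0\ne x^\star$ and sequences in $\mathcal F$ with $y_t\equiv0$. The transient time measures how fast the starting point is forgotten. It does not measure how long the response to the noise takes to become stationary.

## 3 Variance computation without the noise approximation

**Theorem 1.** *If $q\|T\|_\infty<1$, then*
$$V(H,S)=\inf_{q<b<1/\|T\|_\infty}\ \frac{b^2}{c^2(b^2-q^2)}\int\frac{dS}{|T|^{-2}-b^2},\tag{1}$$
*and streams of quadratics approach this value. If $q\|T\|_\infty\ge1$ and $S$ is not singular, then $V(H,S)=\infty$.*

The proof is in Appendix A. Formula (1) involves only $|T|$, so a method can be described by its *attenuation profile* $u=-\log|T|^2$.

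## 4 Variance minimization over time-invariant methods

**The optimal profile.** For $0<\gamma<1/c$, define
$$\mathcal V_S(\gamma)=\inf_{q<b<1}\ \frac{b^2}{c^2(b^2-q^2)}\ \inf\left\{\int\frac{s\,dm}{e^{u}-b^2}\ :\ u\ge0,\ \int\frac{u\,dm}{|1-z|^2}\le\frac1{c\gamma}-1\right\}.\tag{2}$$
The inner problem is convex, and its Lagrangian can be minimized frequency by frequency. If $S$ is not singular, there is a level $\lambda>0$ at which the budget is spent exactly. The solution has $u=0$ wherever $|1-z|^2s\le\lambda(1-b^2)^2$, and elsewhere it satisfies
$$e^{-u}(e^u-b^2)^2=|1-z|^2s/\lambda .$$

**Theorem 2.** *Assume that $S(\{0\})=0$.*

*(i) Let $0<\gamma<1/c$. Every non-amplifying method with $\gamma_H\ge\gamma$ has $\tau(H)\le2/(\gamma\mu)$. The infimum of $V(H,S)$ over these methods equals $\mathcal V_S(\gamma)$. It is approached by multistep momentum methods*
$$\sum_{j=0}^{\ell}P_j\,x_{t+1-j}=x_t-\frac1c\nabla F_t(x_t),\qquad\sum_jP_j=1,\qquad x_t=x_0\ \text{ for }t<0.\tag{3}$$

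*(ii) Let $\kappa\ge3$ and $\tau\ge2\kappa$. Let $V_S^\star(\tau)$ be the infimum of $V(H,S)$ over all LTI methods with $\tau(H)\le\tau$. Then*
$$\frac1{14}\,\mathcal V_S\Big(\frac1{150\mu\tau}\Big)\le V_S^\star(\tau)\le\mathcal V_S\Big(\frac2{\mu\tau}\Big).\tag{4}$$

The coefficients in (3) come from a spectral factorization $|P(z)|^2\approx e^u$. The memory $\ell$ may grow as the infimum is approached. The proofs for this section are in Appendix B.

**When the variance can be removed.** The singular part of $S$ does not appear in (2). This leads to an exact dichotomy.

**Corollary 1.** *Let $S(\{0\})=0$ and $\tau\ge2\kappa$. If $S$ is singular, then LTI methods with $\tau(H)\le\tau$ can make $V(H,S)$ arbitrarily small. Otherwise, there is $\varepsilon>0$ with the following property. For every noise sequence $(y_t)$ with spectrum $S$, every such method has stationary error at least $\varepsilon$ on the stream $F_t(x)=\frac\mu2\|x\|^2+\langle y_t,x\rangle$.*

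The first case includes SO. It also includes data generated by an irrational rotation with a uniformly random starting point, whose spectrum is atomic even though no sample need ever repeat. The method does not have to know which function it is querying.

**Comparison of the shuffling schemes.** We can now compare the schemes at equal speed, giving each one its best method. For a given scheme, let $W(\tau)$ be the infimum, over LTI methods with $\tau(H)\le\tau$, of the worst stationary error on sums of $n$ functions in $\mathcal F$ with gradient variance $\sigma^2$.

**Corollary 2.** *For $n\ge2$ and $\tau\ge2n\kappa$,*
$$W_{\rm repl}(\tau)\asymp\frac{\sigma^2}{\mu^2\tau},\qquad\frac{n^2\sigma^2}{\mu^2\tau^3}\lesssim W_{\rm RR}(\tau)\lesssim\frac{\kappa^2n^2\sigma^2}{\mu^2\tau^3},\qquad W_{\rm SO}(\tau)=0.\tag{5}$$
*If $\kappa\ge3$, the worst case over all streams with the RR spectrum is $V^\star_{S_{\rm RR}}(\tau)\asymp\kappa^2n^2\sigma^2/(\mu^2\tau^3)$.*

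## 5 Rate computation for a fixed order

Under SO the error can be removed, and it remains to find how fast. Relabel the functions so that step $t=0,1,\ldots$ uses $f_{t\bmod n}$. A *deterministic cyclic method* chooses each query point as an arbitrary function of the earlier answers, and it receives the value and gradient of $f_{t\bmod n}$ there. After $N$ queries it outputs a point $\hat x_N$.

**The rate.** Let $\rho\in(0,1)$ solve
$$\sum_{k=1}^{n-1}\big(\rho^{\,n-2k}-1\big)+\frac{2(1-\rho^n)^2}{\rho^n(2-\rho^n)}=\frac{2n}{\kappa-1}.\tag{6}$$
Pairing $k$ with $n-k$ shows that the left side decreases strictly from $\infty$ to $0$, so the solution exists and is unique. Set
$$p=\rho^n,\qquad\eta=\frac{p(2-p)}{2(1-p)},\qquad v_0=1-p,\qquad v_k=\eta\,(\rho^{\,n-2k}-1)\quad(1\le k<n).$$

**The method.** Let $G_i(x)=(\nabla f_i(x)-\mu x)/(L-\mu)$. We store two vectors $a_i,z_i$ per function. As in Finito (Defazio et al., 2014), the estimate is read off the table:
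$$\hat x=-\frac{\kappa-1}n\sum_ia_i .$$
The first epoch sets $a_i=G_i(x_0)$ and $z_i=x_0-a_i$. At each later step $t$, with $i=t\bmod n$ and indices taken modulo $n$, perform
$$\begin{aligned}
x&=p^2(z_i+a_i)+(1-p^2)\hat x, &\qquad \nu&=G_i(x)-a_i,\\
z_i&\leftarrow x-G_i(x), & a_{i-k}&\leftarrow a_{i-k}+v_k\nu\quad(0\le k<n).
\end{aligned}\tag{7}$$

**Theorem 3.** *Let $n\ge1$ and $\kappa>1$.*

*(i) For all $f_0,\ldots,f_{n-1}\in\mathcal F$ and $N\ge n$, method (7) satisfies*
$$\|\hat x_N-x^\star\|^2\le8n\kappa^3\rho^{\,2N-3n}\,\|x_0-x^\star\|^2 .$$

*(ii) For every deterministic cyclic method and every $N$, there are $f_0,\ldots,f_{n-1}\in\mathcal F$ on $\ell^2$, with $x^\star\ne x_0$, such that*
$$\|\hat x_N-x^\star\|^2\ge\rho^{2N}\|x_0-x^\star\|^2 .$$

The proof is in Appendix C. The weights $v_k$ were found by requiring the transfer function to vanish on the $n-1$ spectral lines of SO and solving the resulting Nevanlinna–Pick problem. Ugrinovskii et al. (2023) use related robust-control tools for a single quadratic. Our proof does not depend on this derivation.

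**Comparison with full-gradient methods.** For $n=1$, equation (6) gives $\rho=1-1/\sqrt\kappa$, and (7) is the triple momentum method. This is the best factor per epoch for deterministic methods that only use $f$ and $\nabla f$. For every $n\ge2$ we have $p<1-1/\sqrt\kappa$ (Lemma 2). A Taylor expansion of (6) at fixed $n$ gives
$$\log\frac1p\sim\sqrt{\frac{12n^2}{n^2+9n+2}}\cdot\frac1{\sqrt\kappa}\qquad(\kappa\to\infty).$$
On ill-conditioned problems, updating after each function therefore saves a factor that tends to $2\sqrt3$ as $n$ grows, and no deterministic cyclic method saves more.

For SO, part (i) holds for every permutation. The permutation in part (ii) occurs with probability $1/n!$, so $\rho$ is also the optimal mean-square rate as $N\to\infty$ with $n$ fixed. The lower bound says nothing about a typical permutation, or about non-cyclic orders.

## Appendix A. Proofs of Section 3

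Let $e_t=x_t-x^\star$. The map $\nabla F_t-c\,\mathrm{Id}$ is $cq$-Lipschitz, so
$$\nabla F_t(x_t)=y_t+ce_t+cq\,w_t\qquad\text{with}\qquad\|w_t\|\le\|e_t\|.$$
We identify a power series with its sequence of coefficients, and we put $R=(1-T)/(1-z)$. Solving the recursion with generating functions gives
$$e_t=R_te_0-\big(T*(y/c+qw)\big)_t,\tag{8}$$
where the inputs vanish at negative times. Denote the expression minimized in (1) by $\Phi(b)$, and put $\theta=q^2/b^2<1$. Until the last paragraph we assume that $q\|T\|_\infty<1$. The coefficients of $T$ and $R$ then decay geometrically.

**Upper bound.** Let $\hat y,\hat w$ be the generating functions of $y,w$ truncated to $0\le t<N$, and let $X=Re_0-T\hat y/c$. By (8), the first $N$ coefficients of $X-qT\hat w$ are $e_0,\ldots,e_{N-1}$. On the circle, the Cauchy–Schwarz inequality gives
$$\|X-qT\hat w\|^2\le\frac{\|X\|^2}{1-b^2|T|^2}+\theta\|\hat w\|^2 .$$
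Parseval's identity and $\|w_t\|\le\|e_t\|$ yield
$$(1-\theta)\sum_{t<N}\|e_t\|^2\le\int\frac{\|Re_0-T\hat y/c\|^2}{1-b^2|T|^2}\,dm .$$
Take expectations and divide by $N$. The term $Re_0$ does not depend on $N$, so it disappears in the limit. The measures $N^{-1}\mathbb E\|\hat y\|^2dm$ are the Fejér means of $S$, and they converge weakly to $S$. Hence $V(H,S)\le\Phi(b)$.

**Lower bound.** We may assume that $\int|T|^2dS>0$. Regard complex $L^2(S)$ as a real Hilbert space, and let $y_t=z^{-t}$. A filter acts on this sequence by multiplication by its transfer function. Define
$$\mathsf e=-\frac{T}{c(1-b^2|T|^2)},\qquad\mathsf w=-\frac{b^2}q\,\overline T\,\mathsf e .$$
Direct substitution gives
$$\mathsf e=-T(1/c+q\mathsf w),\qquad\|\mathsf e\|^2-\theta\|\mathsf w\|^2=(1-\theta)\Phi(b).$$
Thus $\tilde e_t=\mathsf ez^{-t}$ and $\tilde w_t=\mathsf wz^{-t}$ have constant norms and solve $\tilde e=-T*(y/c+q\tilde w)$ on all of $\mathbb Z$. For $b$ close to $q$, we have $\|\mathsf w\|<\|\mathsf e\|$. There are two cases.

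*Case 1: $\|\mathsf w\|=\|\mathsf e\|$ for some $b$.* For this $b$ we get $\|\tilde e_t\|^2=\|\tilde w_t\|^2=\Phi(b)$.

*Case 2: $\|\mathsf w\|<\|\mathsf e\|$ for all $b$.* Let $|T|$ attain its maximum at a point $z_0$ of the circle, and put $\theta_0=q^2\|T\|_\infty^2<\theta$. Add an orthogonal copy of $\mathbb C$, on which
$$y_t=0,\qquad\tilde e_t=az_0^{-t},\qquad\tilde w_t=-\frac{az_0^{-t}}{qT(z_0)}.$$
The equation still holds. The squared norms of $\tilde e_t$ and $\tilde w_t$ increase by $a^2$ and $a^2/\theta_0$ respectively, so we can choose $a>0$ to make them equal. Their common value is
$$\frac{\|\mathsf e\|^2-\theta_0\|\mathsf w\|^2}{1-\theta_0}\ge\frac{1-\theta}{1-\theta_0}\,\Phi(b),$$
and the last fraction tends to $1$ as $b\uparrow1/\|T\|_\infty$.

In either case, let $U_t$ be a symmetric orthogonal map with $U_t\tilde e_t=\tilde w_t$, namely a reflection or the identity. Then
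$$F_t(x)=\langle y_t,x\rangle+\tfrac c2\langle x,(\mathrm{Id}+qU_t)x\rangle$$
belongs to $\mathcal F$. Take $x_0=x^\star=0$. By (8), the difference $d_t=e_t-\tilde e_t$ for $t\ge0$ satisfies $d=\varepsilon-qT*(Ud)$. Here $\varepsilon_t$ collects the inputs from negative times and decays geometrically. On each finite horizon, $\|d\|_2\le\|\varepsilon\|_2/(1-q\|T\|_\infty)$. So $d$ is square-summable, and the stationary error equals $\|\tilde e_0\|^2$.

Multiplying all the $y_t$ by one random sign makes their mean zero and preserves this error. The resulting stream has spectrum $S$, which proves (1).

**The remaining methods.** Suppose first that $1/q\le\|T\|_\infty<\infty$. Apply (1) to the subclass of $\mathcal F$ with the same $c$ and with $\tilde q<1/\|T\|_\infty$ in place of $q$. This gives
$$V(H,S)\ge\frac{\int|T|^2dS}{c^2(1-\tilde q^2\|T\|_\infty^2)}.$$
The numerator is positive, because $S$ is not singular and $T$ has finitely many zeros. Now let $\tilde q\uparrow1/\|T\|_\infty$.

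If $\|T\|_\infty=\infty$, then $R$ has a pole in the closed disc. Hence $N^{-1}\sum_{t<N}R_t^2$ does not tend to zero, since otherwise $R$ would be analytic in the disc and $o(1/(1-|z|))$. Take $F_t(x)=\frac c2\|x\|^2+\langle y_t,x\rangle$ and $x_0$ orthogonal to the noise. The component of $e_t$ along $x_0$ is $R_tx_0$, and scaling $x_0$ gives $V(H,S)=\infty$. ∎

## Appendix B. Proofs of Section 4

**Lemma 1.** *Let $B$ be a real rational function without poles in the closed disc. Assume that $B(1)=1$ and that $B$ has a zero of order at least $J$ at $0$. Put $u=-\log|B|^2$. Then*
$$B'(1)\ge J+\int\frac{u\,dm}{|1-z|^2},\tag{9}$$
*with equality if $B/z^J$ has no zeros in the closed disc. Moreover,*
$$\int\frac{|1-B|^2}{|1-z|^2}\,dm\ge J+\int\frac{(u-1)_+}{|1-z|^2}\,dm.\tag{10}$$

*Proof.* The function $\log|B/z^J|$ is subharmonic, and it is harmonic in the case without zeros. So for $0<\beta<1$,
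$$-\log\frac{|B(\beta)|}{\beta^J}\ge\frac12\int\frac{1-\beta^2}{|1-\beta z|^2}\,u\,dm,$$
with equality in that case. Divide by $1-\beta$ and let $\beta\uparrow1$. The function $u$ is integrable. Near $\omega=0$ it is smooth and even with $u(0)=0$, so $u=O(\omega^2)$. Since $|1-\beta z|^2\ge\beta|1-z|^2$, dominated convergence gives (9).

Next, $|1-B|^2=e^{-u}-1+2\operatorname{Re}(1-B)$ and $2\operatorname{Re}(1-B)=\sum_kB_k|1-z^k|^2$. As $\int|1-z^k|^2|1-z|^{-2}dm=k$, the left side of (10) equals
$$B'(1)+\int\frac{e^{-u}-1}{|1-z|^2}\,dm.$$
Apply (9) and the inequality $e^{-u}-1+u\ge(u-1)_+$. ∎

### Proof of Theorem 2(i)

**Transient time.** Let $y\equiv0$. Feed the filter $T$ with the input $e_0$ at times $-M\le t<0$, and with $-qw_t$ at times $0\le t<N$. For $0\le j<M$, the output at time $j-M$ is $(1-R_j)e_0$. By (8), the output at time $t\in[0,N)$ tends to $e_t$ as $M\to\infty$.

Since $|T|\le1$, the output has no more energy than the input. Use $(1-R_j)^2\ge1-2R_j$ and $\sum_jR_j=T'(1)$, and let $M\to\infty$. We obtain
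$$\sum_{t<N}\|e_t\|^2\le2T'(1)\|e_0\|^2+q^2\sum_{t<N}\|e_t\|^2 .$$
Therefore $\tau(H)\le2/(c\gamma(1-q^2))=2c/(\gamma\mu L)\le2/(\gamma\mu)$.

**Lower bound.** By (9), the profile $u=-\log|T|^2\ge0$ is feasible in (2). Dropping $S_{\rm sing}$ from (1) gives $V(H,S)\ge\mathcal V_S(\gamma)$.

**Construction.** Fix $b$ and a feasible $u$. By convexity we may take $u$ even. Multiplying $u$ by a number slightly below $1$ makes the constraint strict and changes the objective arbitrarily little. We now approximate $u$ in three steps.

First, let $Z$ be a symmetric $m$-null set that carries $S_{\rm sing}$. Put $u_M=0$ on $\{|\omega|<1/M\}$. Outside this interval, put $u_M=M$ on $Z$ and $u_M=\min(u,M)$ off $Z$. Then $u_M\le u$ holds $m$-almost everywhere. Because $S(\{0\})=0$, dominated convergence gives
$$\int\frac{dS}{e^{u_M}-b^2}\longrightarrow\int\frac{s\,dm}{e^u-b^2}\qquad(M\to\infty).$$

Second, approximate $u_M$ in $L^1(m+S)$ by an even continuous function $\hat u$ that takes values in $[0,M]$ and vanishes on $\{|\omega|\le1/(2M)\}$. For functions with these bounds and this support, both the integral against $S$ and the budget integral are Lipschitz in that norm.

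Third, the function $(e^{\hat u}-1)/|1-z|^2$ is continuous, even and nonnegative. Its Fejér means $Q$ are even nonnegative trigonometric polynomials that converge to it uniformly. With $u_Q=\log(1+|1-z|^2Q)$, it follows that $(u_Q-\hat u)/|1-z|^2\to0$ uniformly.

We have found a feasible $u_Q$ for which $\int(e^{u_Q}-b^2)^{-1}dS$ is arbitrarily close to the objective value of $u$. By the Fejér–Riesz theorem, $e^{u_Q}=|P|^2$ for a real polynomial $P$ with no zeros in the closed disc and $P(1)=1$. Method (3) with this polynomial has $H=z/(c(P-z))$ and $T=z/P$. It is non-amplifying, and the equality case of (9) gives $\gamma_H\ge\gamma$. Apply (1) and optimize over $b$ and $u$. ∎

### Proof of Theorem 2(ii)

The upper bound is part (i). For the lower bound, we may assume that $S$ is not singular and that $V(H,S)<\infty$. Theorem 1 then gives $\|T\|_\infty<1/q$.

On the noiseless function $\mu x^2/2$ with $x_0=1$, the iterates have generating function $(1-T)/((1-z)(1-qT))$. Hence
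$$\int\frac{|1-T|^2}{|1-qT|^2\,|1-z|^2}\,dm\le\tau.\tag{11}$$

We apply Lemma 1 to a high power of $T$. Let $J=\lfloor1/(1-q)\rfloor$. Since $q\ge1/2$,
$$J\ge2,\qquad\frac1J\le\frac32(1-q)\le1-q^2,\qquad|T|^j\le q^{-J}\le4\quad(0\le j\le J).$$
It follows that
$$|1-T^J|\le5\min\Big\{1,\frac{|1-T|}{1-q}\Big\}\le\frac{10\,|1-T|}{1-q+|1-T|}\le\frac{10\,|1-T|}{|1-qT|}.$$
Put $u=-\log|T|^2$ and $\tilde u=(u-1/J)_+$. Inequality (10) for $B=T^J$, together with (11), gives
$$1+\int\frac{\tilde u\,dm}{|1-z|^2}\le\frac{100\tau}J\le\frac{150\mu\tau}c .$$
So $\tilde u$ is feasible in (2) for $\gamma=1/(150\mu\tau)$.

Let $\epsilon=1-q^2$ and $b_0^2=1-\epsilon/2$. Since $q^2e^{-1/J}\ge1-2\epsilon$,
$$e^u-q^2\le e^{1/J}\big(e^{\tilde u}-1+2\epsilon\big)\le4\sqrt e\,\big(e^{\tilde u}-b_0^2\big).$$
The prefactor in (1) and (2) is at least $1/(\mu L)$ for all $b\in(q,1)$, and it is at most $2/(\mu L)$ at $b_0$. Therefore
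$$V(H,S)\ge\frac1{\mu L}\int\frac{s\,dm}{e^u-q^2}\ge\frac1{4\sqrt e\,\mu L}\int\frac{s\,dm}{e^{\tilde u}-b_0^2}\ge\frac{\mathcal V_S(\gamma)}{8\sqrt e},$$
and $8\sqrt e<14$. ∎

### Proof of Corollary 1

For singular $S$, apply Theorem 2(i) with $\gamma=2/(\mu\tau)$.

For the converse, put $B=\mu H/(1+\mu H)$. The noiseless iterates on $\mu x^2/2$ have generating function $(1-B)/(1-z)$, and they are square-summable. So $B$ has no poles in the closed disc, and
$$\int\frac{|1-B|^2}{|1-z|^2}\,dm\le\tau.\tag{12}$$
On the stated stream the dynamics are linear, and the stationary error is exactly $\mu^{-2}\int|B|^2dS$.

By (10) and (12), the function $u=-\log|B|^2$ satisfies $\int(u-1)_+dm\le4\tau$. Choose $s_0>0$ such that the set $\{s\ge s_0\}$ has measure $m_0>0$. Jensen's inequality on this set gives
$$\int|B|^2dS\ge s_0m_0\exp(-1-4\tau/m_0)>0,$$
and this bound does not depend on the method. ∎

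### Proof of Corollary 2

The SO statement follows from Corollary 1.

For the two lower bounds in (5), take $f_i(x)=\frac\mu2\|x\|^2+\langle g_i,x\rangle$, where the vectors $g_i$ have mean zero and variance $\sigma^2$. Let $\omega_0=1/(8\pi\tau)\le1/n$. By (12), the subset of $[-\omega_0,\omega_0]$ on which $|B|<1/2$ has length at most $8\pi\tau\omega_0^2=\omega_0$. So $|B|\ge1/2$ on a subset of length at least $\omega_0$. Hence $\int|B|^2dS\gtrsim\sigma^2\omega_0$ with replacement, and $\int|B|^2dS\gtrsim\sigma^2n^2\omega_0^3$ under RR.

With replacement, SGD with $\gamma=2/(\mu\tau)\le1/(2L)$ has transient time at most $\tau$. Its stationary error is at most $2\gamma\sigma^2/\mu$ (Gower et al., 2019).

For the remaining claims, Theorem 2 shows that it suffices to prove
$$\mathcal V_{S_{\rm RR}}(\gamma)\asymp\frac{\sigma^2n^2\Omega^3}{\mu L}\qquad\text{whenever }\Omega:=\gamma L\le\frac1n .$$
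In this range, the budget in (2) lies between $1/(2\Omega)$ and $2/\Omega$.

For the upper bound, take $b=b_0$ and $u=\log(1+\chi^2+\chi^4)$, where $\chi=\omega/(C\Omega)$. The budget integral is $\lesssim1/(C\Omega)$, so $u$ is feasible for a large universal constant $C$. Also $\int s\,(\chi^2+\chi^4)^{-1}dm\lesssim\sigma^2n^2\Omega^3$.

For the lower bound, every feasible $u$ has average at most $8\pi$ on $[\Omega/2,\Omega]$. On this interval $s\gtrsim\sigma^2n^2\Omega^2$, so Jensen's inequality gives $\int se^{-u}dm\gtrsim\sigma^2n^2\Omega^3$. ∎

## Appendix C. Proofs of Section 5

Write $\kappa'=\kappa-1$ and $\delta=1-p^2$, and let a bar denote an average over $n$ indices. Equation (6) says that $\kappa'\bar v=2\eta$. For a tuple $A=(A_0,\ldots,A_{n-1})$ of vectors or scalars, define
$$E(A)=\sum_{k=0}^{n-1}\rho^{2k}\langle A_k,A_k+\kappa'\bar A\rangle,\qquad\Lambda(A)=A_0+\delta\,(A_0+\kappa'\bar A).$$
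Both parts of Theorem 3 rest on the following algebraic facts.

**Lemma 2.**

*(a) $p\le1-1/\sqrt\kappa$, with strict inequality if $n\ge2$.*

*(b) $E(v)=1$, and $E(A-v\nu)=E(A)-\langle\Lambda(A),\nu\rangle+\|\nu\|^2$ for every vector $\nu$.*

*(c) $\|\kappa'\bar A\|^2\le4\kappa^2E(A)/p$.*

*Proof.* (a) Let $g(p)=2(1-p)^2/(p(2-p))$. This function is decreasing, it satisfies $g(p)\ge(1-p)^2/p$, and $g(1-1/\sqrt\kappa)=2/\kappa'$. After pairing $k$ with $n-k$, each term of the sum in (6) becomes
$$\cosh((n-2k)\log\rho)-1\le\frac{(1-p)^2}{2p}<g(p).$$
So $g(p)\ge2/\kappa'$, with strict inequality if $n\ge2$.

(b) Expanding the quadratic form gives $E(A-v\nu)=E(A)-\langle\sum_kc_kA_k,\nu\rangle+E(v)\|\nu\|^2$, where
$$c_k=\rho^{2k}(2v_k+2\eta)+\frac{\kappa'}n\sum_j\rho^{2j}v_j .$$
By the definitions of $v$ and $\eta$, the first term equals $2\eta p+(2-p^2)\mathbf 1_{k=0}$. For $j\ge1$ we have $\rho^{2j}v_j=-pv_{n-j}$, so
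$$\sum_j\rho^{2j}v_j=(1+p)v_0-pn\bar v=\delta-pn\bar v .$$
Therefore $c_k=(1+\delta)\mathbf 1_{k=0}+\delta\kappa'/n$, which means that $\sum_kc_kA_k=\Lambda(A)$. Finally,
$$2E(v)=\sum_kc_kv_k=\Lambda(v)=(2-p^2)(1-p)+(1+p)p(2-p)=2 .$$

(c) In the variables $X_k=\rho^kA_k$,
$$E(A)=\|X\|^2+\frac{\kappa'}n\Big\langle\sum_k\rho^{-k}X_k,\sum_k\rho^kX_k\Big\rangle .$$
The vectors $(\rho^{-k})_k$ and $(\rho^k)_k$ have inner product $n$, and the product of their norms is $M=\sum_{k=0}^{n-1}\rho^{2k+1-n}$. Their symmetrized outer product thus has all eigenvalues at least $(n-M)/2$. Using $2\rho\le1+\rho^2$ and then (6),
$$M-n\le\sum_{k=1}^{n-1}(\rho^{n-2k}-1)+\frac{(1-p)^2}{2p}\le\frac{2n}{\kappa'}-\frac{(1-p)^2}{2p}.$$
Hence $E(A)\ge\kappa'(1-p)^2\|X\|^2/(4np)$. Combine this with $\|\bar A\|^2\le\|X\|^2/(np^2)$ and $(1-p)^2\ge1/\kappa$. ∎

### Proof of Theorem 3(i)

Each $G_i$ is the gradient of a convex $1$-smooth function $\varphi_i$. Put $a_i^\star=G_i(x^\star)$. The optimality condition reads $x^\star=-\kappa'\bar a^\star$. Define
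$$\begin{aligned}
\Delta_i(x)&=\varphi_i(x)-\varphi_i(x^\star)-\langle a_i^\star,x-x^\star\rangle-\tfrac12\|G_i(x)-a_i^\star\|^2,\\
\zeta_i(x)&=(x-G_i(x))-(x^\star-a_i^\star).
\end{aligned}$$
Convex $1$-smooth functions satisfy
$$\varphi_i(x')\ge\varphi_i(x)+\langle G_i(x),x'-x\rangle+\tfrac12\|G_i(x')-G_i(x)\|^2 .$$
This shows that $\Delta_i\ge0$, and it can be rewritten as
$$\Delta_i(x)\le\Delta_i(x')+\langle G_i(x)-a_i^\star,\ \zeta_i(x)-\zeta_i(x')\rangle.\tag{13}$$

After step $t$, with $i=t\bmod n$, let $A_k=a^\star_{i-k}-a_{i-k}$. Let $D_j$ be the value of $\Delta_j$ at the latest query to $f_j$, and define
$$\mathcal L_t=E(A)+\sum_{k=0}^{n-1}\rho^{2k}D_{i-k}.$$
Note that $\hat x-x^\star=\kappa'\bar A$.

Consider a step $t\ge n$. We index from $i=t\bmod n$, let $A$ and $D$ denote the values *before* the update, and put $Y=A_0+\kappa'\bar A$. In $\mathcal L_{t-1}$, function $i$ has weight $\rho^{2n-2}$, and function $i-k$ has weight $\rho^{2k-2}$ for $k\ge1$. Thus
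$$\rho^2\mathcal L_{t-1}=E(A)-\delta\langle A_0,Y\rangle+p^2D_i+\sum_{k\ge1}\rho^{2k}D_{i-k}.\tag{14}$$

Let $x$ be the new query, and let $x'$ be the previous query to $f_i$. From (7),
$$G_i(x)-a_i^\star=\nu-A_0,\qquad\zeta_i(x)-p^2\zeta_i(x')=\delta Y-\nu .$$
Add (13) at $x'$ with weight $p^2$ to (13) at $x^\star$ with weight $\delta$. This gives
$$\begin{aligned}
\Delta_i(x)&\le p^2D_i+\langle\nu-A_0,\delta Y-\nu\rangle\\
&=p^2D_i+\langle\Lambda(A),\nu\rangle-\|\nu\|^2-\delta\langle A_0,Y\rangle .
\end{aligned}$$
The update replaces $A$ by $A-v\nu$. By Lemma 2(b), the terms involving $\nu$ cancel:
$$E(A-v\nu)+\Delta_i(x)\le E(A)-\delta\langle A_0,Y\rangle+p^2D_i .$$
Comparing with (14), we obtain $\mathcal L_t\le\rho^2\mathcal L_{t-1}$.

After the first epoch, $\|A_k\|\le\|x_0-x^\star\|$ and $D_j\le\frac12\|x_0-x^\star\|^2$. So $\mathcal L_{n-1}\le2n\kappa\|x_0-x^\star\|^2$. By Lemma 2(c),
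$$\|\hat x_N-x^\star\|^2\le\frac{4\kappa^2}p\,\mathcal L_{N-1}\le8n\kappa^3\rho^{2N-3n}\|x_0-x^\star\|^2 .\qquad∎$$

### Proof of Theorem 3(ii)

Translate so that $x_0=0$, and extend $(v_k)$ periodically to $\mathbb Z$. Let $\xi_0,\xi_1,\ldots$ be orthonormal vectors, to be chosen later. Set
$$x^\star=2\eta\sum_{k\ge0}\rho^k\xi_k,\qquad a_i^\star=-\sum_{k\ge0}\rho^kv_{k-i}\,\xi_k,\qquad g_t=-\sum_{k<t}\rho^kv_{k-t}\,\xi_k-\rho^t\xi_t .$$
Define
$$\psi_i(y)=\sup_{t\ge0,\ t\equiv i\ (\mathrm{mod}\ n)}\Big\{\langle g_t,y\rangle+\frac{p\rho^{2t}}\delta\Big\},$$
$$f_i(x)=\frac\mu2\|x\|^2+(L-\mu)\min_y\Big\{\psi_i(y)+\frac12\|x-y\|^2\Big\}.$$
The function $\psi_i$ is convex and Lipschitz. Its Moreau envelope is convex and $1$-smooth, so $f_i\in\mathcal F$. Moreover, $G_i(x)=g$ if and only if $g\in\partial\psi_i(x-g)$.

**The minimizer is $x^\star$.** Let $y=x^\star-a_i^\star$ and $t\equiv i$. Since $E(v)=1$ and $2\eta+v_0=1/(1-p)$,
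$$\begin{aligned}
\langle g_t-a_i^\star,y\rangle&=\rho^{2t}\Big(\sum_{k\ge0}\rho^{2k}v_k(v_k+2\eta)-(2\eta+v_0)\Big)\\
&=\rho^{2t}\Big(\frac1\delta-\frac1{1-p}\Big)=-\frac{p\rho^{2t}}\delta .
\end{aligned}$$
So every affine piece of $\psi_i$ takes the value $\langle a_i^\star,y\rangle$ at $y$. Letting $t\to\infty$ in the supremum shows that $\psi_i\ge\langle a_i^\star,\cdot\rangle$ everywhere. Hence $a_i^\star\in\partial\psi_i(y)$, that is, $G_i(x^\star)=a_i^\star$. Finally, $\kappa'\bar v=2\eta$ gives $x^\star=-\kappa'\bar a^\star$, so $\nabla f(x^\star)=0$.

**Each query reveals one direction.** Let $t\equiv i$, and let $x$ be orthogonal to $\xi_k$ for all $k\ge t$. Let $\tilde\psi$ be the maximum of the pieces of $\psi_i$ with index at most $t$. Let $g$ be the gradient of its Moreau envelope at $x$, and put $y=x-g$.

The vector $g$ is a convex combination of the slopes of those pieces. Therefore $\langle y,\xi_k\rangle=0$ for $k>t$, and $0\le\langle y,\xi_t\rangle\le\rho^t$. For any later piece $t'\ge t+n$ of $\psi_i$,
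$$\langle g_{t'}-g_t,y\rangle=(1-v_0)\rho^t\langle y,\xi_t\rangle\le p\rho^{2t}\le\frac{p\,(\rho^{2t}-\rho^{2t'})}\delta .$$
So piece $t$ dominates all later pieces at $y$, and $\psi_i(y)=\tilde\psi(y)$. Since $\psi_i\ge\tilde\psi$ and $g\in\partial\tilde\psi(y)$, we get $g\in\partial\psi_i(y)$. The value and gradient of $f_i$ at $x$ therefore depend only on $x$ and $\xi_0,\ldots,\xi_t$.

**Choice of the directions.** Run the method. When it makes query number $t$, choose $\xi_t$ orthogonal to $\xi_0,\ldots,\xi_{t-1}$ and to all queries so far, including the current one. Answer the query using $\tilde\psi$. After $N$ queries, choose all remaining $\xi_k$ orthogonal to the earlier directions, to the queries and to $\hat x_N$.

By the previous step, all the answers agree with the resulting functions $f_i$, so the method outputs $\hat x_N$ on this instance. Hence
$$\|\hat x_N-x^\star\|^2\ge\sum_{k\ge N}\langle x^\star,\xi_k\rangle^2=\rho^{2N}\|x^\star\|^2 .\qquad∎$$
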